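\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Markets Can Be More Efficient Than Their Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\large \bf Abstract}
\vskip 15pt \noindent
Hasanhodzic, Lo, and Viola measure the efficiency of a market by the memory needed to profit from it, and let strategies evolve the market through their price impact. We ask whether such trading can make a market efficient against strategies stronger than those that trade. We work with stationary markets, divisible positions, and gains measured in money.

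Our main result applies to every ergodic market whose returns have no atoms and have finite moments of all orders, provided that yesterday's return has some effect on today's expected return. In such a market there is a sequence of traders, each of whom sees \emph{one bit} about yesterday's return and trades optimally given that bit, who drive prices to a martingale. Together they collect the entire gain of a trader with unlimited memory. The bits are tailored to the market.

Traders who see more can achieve less. If returns are smooth noise, for example logistic, plus a small smooth predictable part, then optimal memory-$m$ trading converges exponentially fast to a market that is efficient for memory $m$, while the advantage of a given longer memory is unchanged to leading order. In generic finite-valued markets, by contrast, $k$ optimal traders with memory $m$ have exactly the effect of one with memory $km$.

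\section{Introduction}

The case for market efficiency rests on competition. A pattern in returns attracts traders, their orders move prices against the pattern, and the pattern disappears. When no pattern is left, prices form a martingale (Samuelson, 1965; Fama, 1970).

This account seems to require that for every pattern there is a trader capable of noticing it. Hasanhodzic, Lo, and Viola (2011) dropped that requirement. They call a market efficient with respect to memory $m$ if no strategy that sees only the last $m$ returns can profit, and they show that these notions form a strict hierarchy. They also let strategies act one after another, each subtracting its position from the returns, and ask what the resulting markets look like. Their examples show that low-memory traders can create bubbles, and can create opportunities for traders with more memory.

The picture that emerges is that a market is as efficient as its most sophisticated participants, and no more. Whoever has greater resources can then profit, which would explain the arms race among quantitative firms. An older view, going back to Hayek (1945), holds that a price system can solve problems that none of its participants could solve. The two views make different predictions about where bounded trading leads.

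\subsection{Our Contribution}

In this paper we compare the two views under the evolution rule of Hasanhodzic, Lo, and Viola. Our starting point is that trading leaves a record. If a trader bases Tuesday's position on Monday's return, then Tuesday's return comes to carry information about Monday. A later trader who bases Wednesday's position on Tuesday's return can use that information. The market itself serves as memory.

\paragraph{Our model and results:}
A market is a stationary sequence of daily returns. A strategy chooses a position as a function of recent returns, and that position is subtracted from the day's return. We depart from the original model in letting positions be real numbers and in measuring gains in money, net of the trader's own impact. An optimal position is then the expected return given what the trader sees.

For example, suppose that returns are $\pm1$, and that the expected return is $0.1$ after an up day and $-0.2$ after a down day. Once an optimal memory-$1$ trader has acted, returns take the values
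$$0.9,\qquad -1.1,\qquad 1.2,\qquad -0.8 .$$
A second memory-$1$ trader who sees $1.2$ knows that the original market went down and then up. In effect she has memory $2$.

\medskip

Our question is: \textbf{can traders with little memory make a market efficient against traders with much more?}

We give three answers.

(1) \emph{In generic finite-valued markets, memories add up} (Theorem \ref{t-discrete}). Optimal traders with memories $m_1,\ldots,m_k$ have the same effect as one with memory $m_1+\cdots+m_k$. In particular, almost every finite-valued Markov market of order $M$ becomes fully efficient after exactly $\lceil M/m\rceil$ rounds of optimal memory-$m$ trading.

(2) \emph{In noisy markets, the hierarchy survives} (Theorem \ref{t-noisy}). The example above depends on reading a small shift from a single return, which noise prevents. Suppose that returns are independent noise, whose log-density has two bounded derivatives, plus a smooth predictable part of small size $\epsilon$. Then optimal memory-$m$ trading converges exponentially fast to a market that is efficient for memory $m$. The extra gain available to a given longer memory, typically of order $\epsilon^2$, changes by only $O(\epsilon^3)$. So here efficiency with respect to bounded memory is the outcome of competition.

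(3) \emph{Even with noise, one bit per trader is enough} (Theorem \ref{t-main}). This is our main result. Take any ergodic market whose returns have no atoms and have finite moments of all orders. Assume only that today's expected return, given yesterday's, is not constant. Then there is a sequence of traders, each of whom learns the answer to one yes-or-no question about yesterday's return and trades optimally on it, under which the market converges to full efficiency. Each of them makes a profit, and their profits sum to that of an optimal trader with unlimited memory. Without the last assumption such traders can only remove the mean.

The one-day effect in (3) may be arbitrarily weak, and the patterns that get removed may be arbitrarily complicated functions of the distant past. Combining (2) and (3), for each $m$ there are markets in which optimal memory-$m$ traders collect less than one percent of the available gain, while one-bit traders collect all of it (Corollary \ref{c-less}). Thus a bound on the memory of individual traders does not by itself limit the efficiency of the market.

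Result (3) is an existence theorem. We choose the questions using the law of the market, they depend on fine digits of the return, and we do not bound the number of traders. Each trader optimizes her position, but not her question.

\subsection{More related work}

Computational approaches to market prediction and efficiency include Aspnes et al.\ (2001), Maymin (2011), Noguer i Alonso (2026), and Weinberger (2026). Gode and Sunder (1993) found that very simple traders can achieve high allocative efficiency, a different notion from the one studied here.

It is well known that repeatedly correcting a predictor with weak tests leaves a residual that those tests cannot exploit (Trevisan, Tulsiani, and Vadhan, 2009; H\'ebert-Johnson et al., 2018). In a model of price impact, Bonart (2026) obtains limiting returns with no predictability left for any arbitrageur, assuming that the arbitrageurs jointly observe all fundamental components. Kearns, Roth, and Ryu (2025) show that a long chain of least-squares learners, each seeing some of the features and her predecessor's prediction, competes with the best linear predictor on all the features. Bateni et al.\ (2026) design networks for exact aggregation in that model. In these results the benchmark is built from features that some participant observes. In Theorem \ref{t-main} nobody looks back more than one day or observes another trader's prediction, and the benchmark is every function of the infinite past.

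Theorem \ref{t-discrete} is a time-series relative of the generic revelation of information by prices (Radner, 1979) and by announced beliefs (Geanakoplos and Polemarchakis, 1982). Feigenbaum et al.\ (2005) and Ostrovsky (2012) study when trading aggregates privately held information about a fixed payoff.

The proof of Theorem \ref{t-main} borrows several ideas. We cut time into blocks at the visits to a rare set, as in Kakutani (1943). We compute, use the result, and undo the computation, as in Bennett (1973), and we do so in storage that is already occupied, in the spirit of Buhrman et al.\ (2014). Finally, many small orthogonal projections can steer a vector with almost no loss of length. This is the Zeno effect of Aharonov and Vardi (1980), which is also used by Kopeck\'a and Paszkiewicz (2017). Our task is to obtain all of this from optimal one-bit trades that apply the same rule on every day.

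\paragraph{Organization.} Section \ref{s-defs} contains the definitions. Section \ref{s-evolution} proves the three results in the order above, and Section \ref{s-conclusion} lists open questions.

\section{Markets, strategies, and efficiency} \label{s-defs}

\begin{definition}[Market]
A \emph{market} is a stationary sequence $X=(X_t)_{t\in\Z}$ of real random variables with $\|X\|:=(E[X_0^2])^{1/2}<\infty$. We call $X_t$ the \emph{return} on day $t$.
\end{definition}

The markets of Hasanhodzic, Lo, and Viola are independent repetitions of a finite random pattern. Started at a uniformly random place in the pattern, they are stationary and ergodic. Below, $E[Z;\mathcal{A}]$ means $E[Z\one_{\mathcal{A}}]$.

\begin{definition}[Strategy, evolution, gain]
A \emph{memory-$m$ strategy} is a Borel map $s:\R^m\to\R$. Its position on day $t$ is $S_t=s(X_{t-m},\ldots,X_{t-1})$, which we require to be square integrable. It \emph{evolves} $X$ into $X-S$, and its \emph{gain} is
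$$E\left[S_0\left(X_0-S_0/2\right)\right]=\tfrac12\|X\|^2-\tfrac12\|X-S\|^2 .$$
\end{definition}

As the order is executed, the available return moves from $X_0$ to $X_0-S_0$, so the average unit earns $X_0-S_0/2$. The original model instead takes positions in $\{-1,0,1\}$ and counts the sign of the profit. With unit trades, rounding alone can prevent efficiency: the constant market $1/2$ alternates with the constant market $-1/2$ forever, whatever the memory. Divisible positions remove this obstacle and isolate the role of memory.

The \emph{optimal} memory-$m$ strategy is $S_0=E[X_0\mid X_{-m},\ldots,X_{-1}]$. We denote its gain, which equals $\frac12\|S\|^2$, by $\Gamma_m(X)$. For unlimited memory we write
$$\mu_t=E[X_t\mid X_{t-1},X_{t-2},\ldots],\qquad \xi_t=X_t-\mu_t,\qquad \Gamma_\infty(X)=\tfrac12\|\mu\|^2 .$$
The market $\xi$ is the \emph{innovation} of $X$. By martingale convergence, $\Gamma_m(X)$ increases to $\Gamma_\infty(X)$.

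\begin{definition}[Efficiency]
A market is \emph{efficient for memory $m$} if $\Gamma_m(X)=0$. It is \emph{fully efficient} if $\Gamma_\infty(X)=0$, that is, if the returns are martingale differences.
\end{definition}

The innovation is fully efficient. We next define the weakest traders that we consider.

\begin{definition}[One-bit strategy]
An \emph{optimal one-bit strategy} over $X$ is a strategy of the form $S_t=E[X_t\mid \one_U(X_{t-1})]$ for some Borel set $U\subseteq\R$.
\end{definition}

Such a strategy has the largest gain among all strategies that know only whether yesterday's return lies in $U$. When strategies act in sequence, each one sees the market left by its predecessors, and optimality refers to that market. The following claim says how much any sequence can hope for.

\begin{claim} \label{c-budget}
Suppose that strategies with memories $m_1,\ldots,m_k$ evolve $X$ into $Y$. Their total gain is at most $\Gamma_{m_1+\cdots+m_k}(X)$, and it equals $\Gamma_\infty(X)-\frac12\|Y-\xi\|^2$. Moreover $\Gamma_\infty(Y)\le\frac12\|Y-\xi\|^2$.
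\end{claim}
\begin{proof}
By induction, $X_0-Y_0$ is a function of the previous $m_1+\cdots+m_k$ returns of $X$. The gains telescope to $\frac12\|X\|^2-\frac12\|Y\|^2$, which is the gain of that function used as a single strategy. Since $Y_0-\xi_0$ is a function of the past of $X$, we have $\|Y\|^2=\|\xi\|^2+\|Y-\xi\|^2$. Likewise $\|X\|^2=\|\xi\|^2+\|\mu\|^2$, and the formula follows. Finally, $\xi_0$ has mean zero given the past of $Y$, so the conditional mean of $Y_0$ given that past is the conditional mean of $Y_0-\xi_0$.
\end{proof}

\section{Market evolution} \label{s-evolution}

\subsection{In discrete markets memories add up}

We first show that optimal strategies typically attain the bound of Claim \ref{c-budget} when returns lie in a finite set $\Sigma\subset\R$, with $|\Sigma|\ge2$. For $u\in\Sigma^j$ let $e_j(u)=E[X_0\mid (X_{-j},\ldots,X_{-1})=u]$. Call $X$ \emph{$n$-revealing} if for every $j\le n$ all words in $\Sigma^{j+1}$ have positive probability, and the map $(u,x)\mapsto x-e_j(u)$ is one-to-one on $\Sigma^j\times\Sigma$.

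\begin{theorem} \label{t-discrete}
Let $X$ be $n$-revealing, and let $m_1,\ldots,m_k\ge1$ satisfy $m_1+\cdots+m_{k-1}\le n$. Then optimal strategies with memories $m_1,\ldots,m_k$ evolve $X$ into the same market as one optimal strategy with memory $m_1+\cdots+m_k$. Furthermore:
\begin{itemize}
\item For Lebesgue-almost every choice of transition probabilities, the stationary Markov chain of order $M$ on $\Sigma$ is $M$-revealing. Optimal memory-$m$ strategies make it fully efficient in exactly $\lceil M/m\rceil$ rounds.
\item In the weak topology, a dense $G_\delta$ set of stationary laws on $\Sigma^\Z$ is $n$-revealing for all $n$. For these, repeated optimal memory-$1$ trading converges to $\xi$ in $L^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\mu^j_t=e_j(X_{t-j},\ldots,X_{t-1})$, and suppose that the current market is $Y=X-\mu^j$ with $j\le n$. Then $Y_t$ and $(X_{t-j},\ldots,X_t)$ determine each other. Hence the last $m$ returns of $Y$ carry the same information as the last $j+m$ returns of $X$. The optimal memory-$m$ position is therefore $\mu^{j+m}-\mu^j$, and it evolves $Y$ into $X-\mu^{j+m}$. Induction gives the first statement.

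Now consider chains of order $M$ with positive transition probabilities. Each $e_j(u)$ is a rational function of these probabilities. Let $j\le M$ and $(u,x)\ne(u',x')$. The equation $x-e_j(u)=x'-e_j(u')$ is not an identity. This is clear if $u=u'$. If $u\neq u'$, it follows because among chains of order $j$ we can vary $e_j(u)$ while keeping $e_j(u')$ fixed. So each of these finitely many equations holds only on a null set. Outside these sets, $\mu^0,\ldots,\mu^M$ are distinct and $\mu^M=\mu$. Thus a round has positive gain exactly when the total memory used before it is less than $M$.

Finally, being $n$-revealing is an open condition on the law of $n+1$ consecutive returns. It is also dense. Indeed, given a stationary law, mix in a small amount of the uniform i.i.d.\ law, pass to the chain of large order $M\ge n$ with the same law on $M+1$ consecutive days, and perturb its transition probabilities. Baire's theorem gives the dense $G_\delta$ set, and $\mu^j\to\mu$ by martingale convergence.
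\end{proof}

\subsection{In noisy markets the hierarchy survives}

Let $(\zeta_t)$ be i.i.d.\ with mean zero, finite variance, and a positive density $\rho$. Assume that $\log\rho$ has bounded continuous first and second derivatives. The logistic law qualifies, as do Student's laws with more than two degrees of freedom.

Fix $M\ge1$. For a Borel function $f(\zeta_{-1},\zeta_{-2},\ldots)$ that is $j$ times continuously differentiable in its first $M$ arguments, let $|f|_j$ be the largest supremum norm of $f$ and its partial derivatives of order at most $j$ in those arguments. For bounded Borel $\nu$, define the market
$$X[\nu]_t=\zeta_t+\nu(\zeta_{t-1},\zeta_{t-2},\ldots).$$

An optimal trader removes everything she can see. She leaves something for her successor only because she also changes the returns that the successor observes. Informally, noise makes this a second-order effect.

\begin{theorem} \label{t-noisy}
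There are $C,\epsilon_0>0$, depending only on $\rho$ and $M$, such that the following holds. Let $1\le m\le M$ and $X=X[\nu]$ with $|\nu|_2\le\epsilon\le\epsilon_0$. Let $X^k$ be the market after $k$ optimal memory-$m$ strategies. Then there is a market $X^\infty$ such that
\begin{itemize}
\item $|X^k_0-X^\infty_0|\le(C\epsilon)^{k+1}$ almost surely, and $X^\infty$ is efficient for memory $m$;
\item the total gain of all the strategies is at most $\Gamma_m(X)+C\epsilon^4$;
\item $\Gamma_M(X^\infty)$ is within $C\epsilon^3$ of $\Gamma_M(X)-\Gamma_m(X)$.
\end{itemize}
\end{theorem}
\begin{proof}
All constants depend only on $\rho$ and $M$.

\emph{A formula for conditional means.} Let $n\le M$, let $\nu$ be bounded, and put $\omega=(\zeta_{-n-1},\zeta_{-n-2},\ldots)$. Given $\omega$ and the returns $x_i=X[\nu]_{-i}$ for $1\le i\le n$, the noise values $W_i=\zeta_{-i}$ are recovered by
$$W_i=x_i-\nu(W_{i+1},\ldots,W_n,\omega),\qquad i=n,n-1,\ldots,1 .$$
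This triangular change of variables preserves Lebesgue measure. So, given $\omega$, the vector $x$ has density $e^{\Lambda}$, where $\Lambda=\sum_i\log\rho(W_i)$. The conditional mean of a bounded $f$ given $x$ is therefore
$$(\Pi^n_\nu f)(x)=\frac{E_\omega[f(W,\omega)\,e^{\Lambda}]}{E_\omega[e^{\Lambda}]} .$$
Suppose $|\nu|_1\le1$ and $|\nu'-\nu|_0\le d\le1$. Replacing $\nu$ by $\nu'$ changes each $W_i$ by $O(d)$, by the recursion, and hence changes $\Lambda$ by $O(d)$. So the density of $x$ changes by a factor $e^{O(d)}$, and
\begin{equation} \label{e-stable}
\sup_x\left|\Pi^n_{\nu'}f-\Pi^n_\nu f\right|=O(d\,|f|_1).
\end{equation}

\emph{One round.} Put $\nu_0=\nu$, and suppose $X^k=X[\nu_k]$ with $|\nu_k|_1\le1$. The optimal strategy is $s_k=\Pi^m_{\nu_k}\nu_k$. Let $\sigma_k$ be its position on day $0$, as a function of the past noise. Then $X^{k+1}=X[\nu_{k+1}]$ with $\nu_{k+1}=\nu_k-\sigma_k$. We claim that, for a constant $C_1\ge1$,
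\begin{equation} \label{e-round}
|\sigma_k|_2\le C_1|\nu_k|_2,\qquad
|\sigma_k|_1\le C_1\left(|\sigma_k|_0\,|\nu_k|_2\right)^{1/2},\qquad
|\sigma_{k+1}|_0\le C_1|\nu_{k+1}|_1\,|\sigma_k|_0 .
\end{equation}
As functions of $x$, the $W_i$ have first derivatives $O(1)$ and second derivatives $O(|\nu_k|_2)$. The corresponding bounds for $\Lambda$ are $O(1)$ and $O(1+|\nu_k|_2)$. For $\nu_k(W,\omega)$ they are $O(|\nu_k|_1)$ and $O(|\nu_k|_2)$. Differentiating the quotient and using $|\nu_k|_1\le1$, we find that $s_k$ has first derivatives $O(|\nu_k|_1)$ and second derivatives $O(|\nu_k|_2)$. The chain rule gives the first bound in \eqref{e-round}. The second follows by applying Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ in each variable. For the third, note that $\Pi^m_{\nu_k}\nu_{k+1}=s_k-s_k=0$. Hence $s_{k+1}=(\Pi^m_{\nu_{k+1}}-\Pi^m_{\nu_k})\nu_{k+1}$, and \eqref{e-stable} applies.

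\emph{Convergence.} Let $C_2=1+2C_1$, and take $\epsilon_0$ with $(1+C_1)C_1C_2\epsilon_0\le1/4$. By induction,
$$|\nu_k|_1\le C_2\epsilon,\qquad |\nu_k|_2\le(1+C_1)^k\epsilon,\qquad |\sigma_k|_0\le(C_1C_2\epsilon)^k\epsilon .$$
Indeed, these bounds up to $k$ give $|\sigma_j|_1\le C_12^{-j}\epsilon$ for $j\le k$, so $|\nu_{k+1}|_1\le C_2\epsilon$. The other two bounds for $k+1$ then follow from \eqref{e-round}. Thus $\nu_k$ converges uniformly, at the stated rate, to some $\nu_\infty$. Set $X^\infty=X[\nu_\infty]$. The total gain is $\frac12\sum_kE[\sigma_k^2]=\Gamma_m(X)+O(\epsilon^4)$. For bounded continuous $g$,
$$E\left[X^k_0\,g(X^k_{-m},\ldots,X^k_{-1})\right]=E\left[\sigma_k\,g(X^k_{-m},\ldots,X^k_{-1})\right]\to0 ,$$
so $X^\infty$ is efficient for memory $m$.

\emph{The gain that remains.} Write $f^{(n)}=E[f\mid\zeta_{-1},\ldots,\zeta_{-n}]$. Suppose $|f|_1=O(\epsilon)$ and $|\nu'-f|_0=O(\epsilon^2)$. Comparing $\nu'$ with $0$ in \eqref{e-stable} gives $\Pi^n_{\nu'}\nu'=\Pi^n_0f+O(\epsilon^2)$, and the two densities of $x$ agree up to a factor $1+O(\epsilon)$. Hence
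\begin{equation} \label{e-gamma}
\Gamma_n(X[\nu'])=\tfrac12E\left[(f^{(n)})^2\right]+O(\epsilon^3)\qquad(n\le M).
\end{equation}
The same comparison gives $\sigma_0=\nu^{(m)}+O(\epsilon^2)$, because $\nu^{(m)}$ has derivatives $O(\epsilon)$ and $|X_t-\zeta_t|\le\epsilon$. So $\nu_1^{(M)}=\nu^{(M)}-\nu^{(m)}+O(\epsilon^2)$. Apply \eqref{e-gamma} with $(\nu',f)=(\nu_\infty,\nu_1)$, and then with $(\nu',f)=(\nu,\nu)$. Since $\nu^{(M)}-\nu^{(m)}$ is orthogonal to $\nu^{(m)}$,
$$\Gamma_M(X^\infty)=\tfrac12E\left[(\nu^{(M)})^2\right]-\tfrac12E\left[(\nu^{(m)})^2\right]+O(\epsilon^3)=\Gamma_M(X)-\Gamma_m(X)+O(\epsilon^3).$$
\end{proof}

\subsection{One-bit traders can reach full efficiency}

Theorem \ref{t-noisy} might suggest that noise puts long-range patterns beyond the reach of short-memory traders. Our main theorem shows that it does not.

\begin{theorem} \label{t-main}
Let $X$ be an ergodic market such that
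\begin{itemize}
\item[(a)] $X_0$ has no atoms and has finite moments of all orders, and
\item[(b)] $E[X_0\mid X_{-1}]$ is not almost surely constant.
\end{itemize}
Then there is a sequence of optimal one-bit strategies, each with strictly positive gain, that evolves $X$ through markets $X^1,X^2,\ldots$ with $\|X^n-\xi\|\to0$. Consequently $\Gamma_\infty(X^n)\to0$, and the gains sum to $\Gamma_\infty(X)$.
\end{theorem}

Condition (b) cannot be dropped. If it fails, the first optimal one-bit strategy subtracts the mean and all later ones do nothing.

\begin{corollary} \label{c-less}
For every $m\ge1$ and $\delta>0$ there is a market $X$ with $\Gamma_\infty(X)>0$ in which any number of optimal memory-$m$ strategies gain at most $\delta\,\Gamma_\infty(X)$ in total, while some sequence of optimal one-bit strategies gains $\Gamma_\infty(X)$.
\end{corollary}
\begin{proof}
Take logistic noise, $M=m+1$, and $X=X[\nu]$ with $\nu=\frac\epsilon2(\beta\sin\zeta_{-1}+\sin\zeta_{-M})$, where $0<\beta<\min\{1,\delta\}$. Let $v=E[\sin^2\zeta_0]/8$. By \eqref{e-gamma}, both $\Gamma_1(X)$ and $\Gamma_m(X)$ equal $\beta^2v\epsilon^2+O(\epsilon^3)$, while $\Gamma_M(X)=(1+\beta^2)v\epsilon^2+O(\epsilon^3)$. For small $\epsilon$, Theorem \ref{t-noisy} gives the first statement. The market is ergodic and satisfies (a). It satisfies (b) because $E[X_0]=0$ and $\Gamma_1(X)>0$. So Theorem \ref{t-main} gives the second.
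\end{proof}

Informally, the proof of Theorem \ref{t-main} has three ingredients. First, up to a constant common to all days, every trade is a multiple of a tiny $\eta$. The return modulo $\eta$ is then a permanent \emph{label}, and we use the labels to cut time into blocks.

Second, bubbles carry messages. Within a block, each day is raised to a great height that encodes the earlier returns of the block. The height can be read through any noise, and determines how far to raise the next day. Then the days are lowered in reverse order, and on the way down each one also loses its predictable part. We treat few blocks at a time, so the bubbles add little variance.

Third, no optimal trader would inflate such a bubble if she could see it on its own. We therefore choose her question so that it lumps the bubble days together with two \emph{reserves} of days, one with positive and one with negative expected return. The proportions make the desired trade exactly optimal. Each trade removes only $O(\eta^2)$ of variance, so the reserves do not run out. Condition (b) is needed to fill them at the start.

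\subsection{Proof of Theorem \ref{t-main}}

It suffices to prove the following.

\begin{proposition} \label{p-pass}
Let $X$ satisfy the hypotheses of Theorem \ref{t-main}, and let $\delta>0$. Then a nonempty finite sequence of optimal one-bit strategies with positive gains evolves $X$ into a market $Y$ with $\|Y-\xi\|\le\delta$. Moreover, $Y$ satisfies the same hypotheses and has the same innovation $\xi$.
\end{proposition}

Indeed, apply the proposition repeatedly with $\delta\to0$. By Claim \ref{c-budget} the distance to $\xi$ decreases with every strategy, so the whole sequence of markets converges. The same claim gives the last sentence of the theorem.

We use the convexity theorem of Lyapunov (1940): the range of a finite atomless measure with values in $\R^n$ is convex. It has the following standard consequence.

\begin{fact} \label{f-lyap}
Let $P$ be an atomless probability measure on $\Omega$, and let $\pi_1,\ldots,\pi_n$ be finite signed measures that are absolutely continuous with respect to $P$. There is a measurable $\theta:\Omega\to[0,1]$ such that $P(\theta\in J)=|J|$ and $\pi_i(\theta\in J)=|J|\,\pi_i(\Omega)$ for all $i$ and all Borel $J\subseteq[0,1]$.
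\end{fact}

To obtain $\theta$, halve $\Omega$ with respect to all the measures at once, halve each half, and so on. The successive choices are the binary digits of $\theta$.

We now prove the proposition. Subtracting the mean from $X$ does not change the markets that an optimal one-bit strategy can produce, and does not increase its gain. So assume $E[X_0]=0$.

\paragraph{Legal moves.}
The \emph{move} $(U,z)$ turns a market $V$ into $V'_t=V_t+z\,\one_U(V_{t-1})$. Let $p=P(V_{-1}\in U)$. Call the move \emph{legal} if $z\ne0$, $0<p<1$, and
\begin{equation} \label{e-legal}
\Cov\left(V_0,\one_U(V_{-1})\right)+z\,p(1-p)=0 .
\end{equation}
In that case the conditional mean of $V_0-E[V_0]$ given $\one_U(V_{-1})$ is $-z(\one_U(V_{-1})-p)$. So an optimal one-bit strategy with positive gain evolves $V-E[V_0]$ into $V'-E[V'_0]$, and
\begin{equation} \label{e-loss}
\Var V'_0=\Var V_0-z^2p(1-p).
\end{equation}
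We will apply legal moves to $X$, and let $Y$ be the result minus its mean.

\paragraph{Parameters.}
By (b) there is a Borel set $I$ with $c:=E[X_0;X_{-1}\in I]>0$. Let $r=P(X_{-1}\in I)$. Fix $0<\epsilon<\min\{1,\|\mu\|\}$, and make the following choices in order.
\begin{enumerate}
\item By martingale convergence, choose $M\ge1$, a finite Borel partition $\cQ$ of $\R$, and $F:\cQ^M\to\R$ such that $F$, applied to the cells of $X_{-M},\ldots,X_{-1}$, is within $\epsilon/3$ of $\mu_0$ in $L^2$. Choose $0<\alpha<1$ with $\sqrt\alpha\,\max|F|\le\epsilon/3$.
\item Let $\beta=\alpha/(4M)$, and let $n_L$ be the number of distinct values among $X_{-L},\ldots,X_{-1}$. Since $X$ is ergodic and $X_0$ has no atoms, $n_L\to\infty$ almost surely. Choose $L>M$ with $E[(1-\beta)^{n_L}]\le\alpha/4$.
\item Call $\eta>0$ \emph{exceptional} if $P(X_0-X_j=i\eta)>0$ for some nonzero integers $i,j$. There are countably many exceptional numbers. Choose $0<q\le\min\{\alpha/(12L),\epsilon^2,1/20\}$ so that, for
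$$\kappa=\frac{c}{r(1-2qr)},$$
none of $\kappa,\kappa/2,\kappa/3,\ldots$ is exceptional. This excludes only countably many $q$.
\item For a large integer $k$, put $K=\kappa k$, $\eta=\kappa/k^5$, and $T=k^3$.
\end{enumerate}
Until the last part of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with the first three choices fixed. They are uniform over all moments of the construction.

\paragraph{Labels, reserves, and blocks.}
The \emph{label} of $x\in\R$ is $\lambda(x)=x\bmod\eta\in[0,\eta)$. All our moves add multiples of $\eta$, so day $t$ keeps the label $\lambda_t=\lambda(X_t)$ throughout. The law of $\lambda_t$ has no atoms. For a set $C$ of labels we write $P(C)$ for $P(\lambda_0\in C)$.

There is a set $A$ of labels with
\begin{equation} \label{e-A}
M\,P(A)+P(\lambda_{-1},\ldots,\lambda_{-L}\notin A)\le3\alpha/4 .
\end{equation}
To see this, cut $[0,\eta)$ into $n$ equal intervals, and put each one in $A$ independently with probability $\beta$. Since $\eta$ is not exceptional, distinct returns almost surely have distinct labels. So as $n\to\infty$ the expectation of the left side tends to $M\beta+E[(1-\beta)^{n_L}]\le\alpha/2$.

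Next apply Fact \ref{f-lyap} to the law of the label and the three measures
$$E[X_0;\lambda_{-1}\in\cdot\,],\qquad P(X_{-1}\in I,\ \lambda_{-1}\in\cdot\,),\qquad E[X_0;X_{-1}\in I,\ \lambda_{-1}\in\cdot\,].$$
We get a function $\theta$ of the label such that $\Theta:=\theta(\lambda_{-1})$ is uniform on $[0,1]$ and
\begin{equation} \label{e-theta}
E[X_0\mid\Theta]=0,\qquad P(X_{-1}\in I\mid\Theta)=r,\qquad E[X_0\one_I(X_{-1})\mid\Theta]=c .
\end{equation}
Define the label sets $B^-=\{\theta<2q\}$, $B^+=\{2q\le\theta<3q\}$, and $B=B^-\cup B^+$. Day $t$ is a \emph{reserve day} if $\lambda_{t-1}\in B$. Let $\cN$ be the event that day $0$ is not a reserve day. A \emph{reserve move} is a move $(U,z)$ with $\lambda(U)\subseteq B$ and $z\in\eta\Z$. It changes only reserve days.

Call a day a \emph{stop} if its label is in $A\cup B$. Let $t-j(t)$ be the latest stop strictly before $t$, and call its label the \emph{source} of $t$. The \emph{word} of $t$ is the sequence of cells of $\cQ$ containing $X_{t-j(t)+1},\ldots,X_{t-1}$. It has length $j(t)-1$. Day $t$ is \emph{served} if its source is in $A\setminus B$ and $M<j(t)\le L$. By \eqref{e-A}, a day fails to be served with probability at most $3\alpha/4+3qL\le\alpha$.

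For a word $w$ of length at least $M$, let $f(w)$ be the value of $F$ on its last $M$ letters, rounded to a multiple of $\eta$. For shorter words let $f(w)=0$. Let $G_t$ be $f$ of the word of $t$ if $t$ is served, and $0$ otherwise. Then $G_t$ is a function of the returns before day $t$, it vanishes on reserve days, and for large $k$
\begin{equation} \label{e-G}
\|\mu-G\|\le\epsilon/3+\sqrt\alpha\,\max|F|+\eta\le\epsilon .
\end{equation}

We will subtract $G$ in $T$ phases. The signed measure $E[2X_0G_0-G_0^2;\ \text{the source of day $0$ is in }\cdot\,]$ is absolutely continuous with respect to the law of the label. It is carried by $A\setminus B$, and its total mass is $\|\mu\|^2-\|\mu-G\|^2>0$. By Fact \ref{f-lyap} we can split $A\setminus B$ into sets $A_1,\ldots,A_T$ that have equal mass and satisfy $P(A_i)\le1/T$. Let $G^i$ equal $G$ on days with source in $A_1\cup\cdots\cup A_i$, and $0$ on other days. Then $G^0=0$, $G^T=G$, and
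\begin{equation} \label{e-partial}
E\left[(X_0-G^i_0)^2;\cN\right]\le E\left[X_0^2;\cN\right]\qquad(0\le i\le T).
\end{equation}

\paragraph{The program.}
We first describe moves that subtract $G$ but need not be legal. Assign distinct positive integers $h(w)$, independent of $k$, to the words of length $0,\ldots,L-1$, so that longer words get smaller integers. In phase $i$ we use one set for each such word. For the empty word it is $U_\emptyset=\{x:\lambda(x)\in A_i\}$. For a word $w=w'Q$ with last letter $Q\in\cQ$ it is
$$U_w=\left\{x:\ \lambda(x)\notin A\cup B,\quad x-h(w')K\in Q\cap[-K/4,K/4]\right\}.$$
Phase $i$ has two parts.
\begin{itemize}
\item For each $w$, in order of increasing length, make the move $(U_w,\eta)$ exactly $h(w)K/\eta$ times.
\item For each $w$, in order of decreasing length, make the move $(U_w,-\eta)$ exactly $(h(w)K+f(w))/\eta$ times.
\end{itemize}
We take $k$ so large that $|f|\le K/4$. The \emph{program} consists of phases $1,\ldots,T$. It has $R=O(TK/\eta)=O(k^9)$ moves, and none of them changes a reserve day. Call a market $V$ \emph{calm} if $|V_t-X_t|\le K/4$ on all reserve days.

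\begin{claim} \label{c-program}
Starting from $X$, carry out an initial part of the program, with reserve moves inserted anywhere. Suppose that each program move was applied to a calm market. If $V$ is the result and $i$ phases are complete, then
\begin{equation} \label{e-track}
E\left[(V_0-X_0+G^i_0)^2;\cN\right]=o(1).
\end{equation}
If $V$ is calm as well, the set $U$ of the next program move satisfies $P(V_{-1}\in U)=o(1)$.
\end{claim}
\begin{proof}
Call day $t$ \emph{active} in phase $i$ if its source is in $A_i$ and $j(t)\le L$. This has probability at most $L/T$. The moves for $w$ are intended to shift exactly the active days whose word is $w$. If they do, such a day rises from $X_t$ to $X_t+h(w)K$, and later falls to $X_t-f(w)=X_t-G_t$.

Let $\cE$ be the event that $|X_s|>K/4$ for some $s\in[-R,0]$. We show by induction on $n$ that, outside $\cE$, the $n$th program move acts as intended on every day $t\in[-R+n,0]$. For the empty word this is immediate. So let the move belong to $w=w'Q$. All earlier moves acted as intended on day $t-1$, which leaves three possibilities for its current value.
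\begin{itemize}
\item The day is not active, or is not yet raised, or is already lowered. Its value is at most $K/2$, so it is not in $U_w$.
\item The day is active with word $w$. Its value is at most $h(w)K+K/4$. Since $h(w)<h(w')$, it is not in $U_w$.
\item The day is active with a word $w''\ne w$ and is fully raised, to $X_{t-1}+h(w'')K$. This lies in $U_w$ exactly when $w''=w'$, day $t-1$ is not a stop, and $X_{t-1}\in Q$.
\end{itemize}
If day $t-1$ is active with word $w'$, then it is fully raised during all moves for $w$. So day $t$ is shifted exactly when it is active with word $w$, which completes the induction.

Thus on $\cN\setminus\cE$ the quantity $V_0-X_0+G^i_0$ is zero unless day $0$ is active in phase $i+1$, and then it is $O(K)$. On all of $\cN$ it is $O(R\eta)=O(k^4)$. By (a), $P(\cE)\le(R+1)P(|X_0|>K/4)$ decays faster than any power of $k$. So the left side of \eqref{e-track} is $O(K^2/T)+O(k^8)P(\cE)=o(1)$. The same induction gives $P(V_{-1}\in U)\le L/T+P(\cE)$.
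\end{proof}

\paragraph{Filling the reserves.}
For the current market $V$, define
$$\ell(u)=E[V_0\mid\Theta=u]-E[V_0]\qquad(0\le u<3q).$$
Let $b^-$ and $b^+$ be the averages of $\ell$ over $[0,2q)$ and $[2q,3q)$, and let $D=b^++b^-$.

Our first move is the reserve move $(U^*,-\kappa)$, where $U^*=\{x\in I:\lambda(x)\in B^-\}$. By \eqref{e-theta} it has $p=2qr$ and $\Cov(X_0,\one_{U^*}(X_{-1}))=2qc$, so it is legal by the choice of $\kappa$. Call the result $V^*$. For $V^*$ the function $\ell$ is constant on each of the two intervals, with $b^-=-r\kappa(1-2q)$ and $b^+=2qr\kappa$. Since $q\le1/20$,
\begin{equation} \label{e-start}
-c\le b^-\le-0.9\,c,\qquad 0<b^+\le c/9 .
\end{equation}

\paragraph{Making the program legal.}
Every later move is a \emph{step}, specified by a set $U$ and a sign $\sigma=\pm1$. In a \emph{program step}, $(U,\sigma\eta)$ is the next move of the program. In an \emph{idle step}, $U$ is empty. To make a step, choose increasing Borel sets $J_y\subseteq[0,2q)$ with $|J_y|=y$, for $0\le y\le2q$, that take the points with smaller $\sigma\ell$ first. Then make the move $(U^y,\sigma\eta)$, where
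$$U^y=U\cup\left\{x:\ \theta(\lambda(x))\in J_y\cup[2q,3q)\right\},$$
for a value of $y$ that makes it legal. We show below that such a value exists. A step has the same effect as the move $(U,\sigma\eta)$ followed by a reserve move that depends only on labels. The steps come in three stages.
\begin{enumerate}
\item While $D<-2\eta$, make idle steps with $\sigma=1$.
\item Until the program is finished, make a program step if $|D|\le2\eta$. Otherwise make an idle step with $\sigma D<0$.
\item While $b^+>c$, make idle steps with $\sigma D\le0$.
\end{enumerate}

\begin{claim} \label{c-legal}
For large $k$, every step can be made legal, every program step is applied to a calm market, and the three stages end. At the end, $c/2\le b^+\le c$ and $|D|\le4\eta$.
\end{claim}
\begin{proof}
We argue by induction on the steps, assuming the first two assertions for all earlier steps.

\emph{The reserves stay level.} The function $\ell$ stays constant on $[2q,3q)$. By the choice of $J_y$, it takes at most two values on $[0,2q)$, and they differ by $\eta$. So $\ell$ is within $\eta$ of $b^-$ on that interval.

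\emph{The market stays calm.} Let $a=E[V_0\mid\cN]$. Averaging over reserve days and other days gives
\begin{equation} \label{e-mean}
(1-3q)\left(a-E[V_0]\right)=-(qb^++2qb^-).
\end{equation}
On reserve days, $V_0-V^*_0$ is a function of $\Theta$. So by \eqref{e-theta}, on these days,
\begin{equation} \label{e-shift}
V_0-X_0=\ell(\Theta)+E[V_0]-\kappa\,\one_{\{\Theta<2q\}}\left(\one_I(X_{-1})-r\right).
\end{equation}
By \eqref{e-loss} we have $\Var V_0\le\|X\|^2$, so $|b^\pm|\le\|X\|/\sqrt q$. By \eqref{e-partial} and \eqref{e-track} we have $a=O(1)$, and then $E[V_0]=O(1)$ by \eqref{e-mean}. So \eqref{e-shift} is $O(1)$, and $V$ is calm for large $k$. Claim \ref{c-program} now gives $P(V_{-1}\in U)=o(1)$ for the next step. Therefore $p_y:=P(V_{-1}\in U^y)$ lies in $[q,1/4]$. Also $\Cov(V_0,\one_U(V_{-1}))=o(1)$, by the Cauchy--Schwarz inequality.

\emph{The reserves stay balanced.} A step changes $b^+$ by $\sigma\eta(1-p_y)$, and $b^-$ by $\sigma\eta(y/(2q)-p_y)$. So it moves $D$ in direction $\sigma$ by an amount between $\eta/2$ and $2\eta$. By \eqref{e-start}, Stage 1 has $O(1/\eta)$ steps, during which $b^+$ stays positive. From then on $|D|\le4\eta$, and in Stage 2 at most four idle steps follow each program step. The first two stages therefore have at most $5R+O(1/\eta)$ steps. By \eqref{e-loss}, during these stages
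\begin{equation} \label{e-zeno}
\Var V_0\ge\Var V^*_0-O(R\eta^2+\eta)=\Var V^*_0-o(1).
\end{equation}

\emph{The reserves do not run out.} We show that $b^+\ge c/2$ from the end of Stage 1 to the end of Stage 2. Decompose the variance by conditioning on $\min\{\Theta,3q\}$:
$$\Var V_0=E\left[\Var(V_0\mid\Theta);\Theta<3q\right]+E\left[(V_0-a)^2;\cN\right]+H,$$
where
$$H=\int_0^{3q}\ell(u)^2\,du+(1-3q)\left(a-E[V_0]\right)^2 .$$
The first term is the same for $V$ and $V^*$. For $V^*$ the second term equals $E[X_0^2;\cN]$, by \eqref{e-theta}. For $V$ it is at most $E[V_0^2;\cN]\le E[X_0^2;\cN]+o(1)$, by \eqref{e-partial} and \eqref{e-track}. So by \eqref{e-zeno}, $H$ is at least its value for $V^*$ minus $o(1)$. By \eqref{e-start}, this gives $H\ge1.62\,qc^2-o(1)$. On the other hand, \eqref{e-mean}, the Cauchy--Schwarz inequality, and $|D|\le4\eta$ give
$$H\le\frac{q(b^+)^2+2q(b^-)^2}{1-3q}+\eta^2\le\frac{3q(b^+)^2}{0.85}+o(1).$$
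Hence $|b^+|\ge c/2$ for large $k$. Since $b^+$ is positive at the end of Stage 1 and changes by at most $\eta$ per step, $b^+\ge c/2$.

\emph{A legal value of $y$ exists.} Let $g(y)$ be the left side of \eqref{e-legal} for the move $(U^y,\sigma\eta)$. Then
$$g(y)=\Cov\left(V_0,\one_U(V_{-1})\right)+qb^++\int_{J_y}\ell(u)\,du+\sigma\eta\,p_y(1-p_y),$$
which is continuous in $y$. In Stage 1 we have $U=\emptyset$, $\sigma=1$, $b^+>0$, and $D<-2\eta$. So
$$g(0)>0,\qquad g(2q)\le qb^++2qb^-+3q\eta=q(2D-b^++3\eta)<0 .$$
In Stages 2 and 3 we have $b^+\ge c/2$ and $|D|\le4\eta$. So
$$g(0)=qb^++o(1)>0,\qquad g(2q)=-qb^++o(1)<0 .$$
In each case $g$ has a zero, which completes the induction.

Finally, each step of Stage 3 lowers the variance by at least $3q\eta^2/4$, so this stage ends. It starts with $b^+\ge c/2$, and each of its steps leaves $b^+>c-\eta$. This gives the last assertion.
\end{proof}

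\paragraph{The final market.}
Let $V$ be the market after Stage 3, and let $Y=V-E[V_0]$. From now on, constants in $O(\cdot)$ depend only on $c$ and $r$. Fix $k$ so large that $4\eta\le c$ and the left side of \eqref{e-track}, with $i=T$, is at most $\epsilon^2$.

We have $E[X_0;\cN]=0$, and $|E[G_0]|\le\epsilon$ by \eqref{e-G}. Hence $a=O(\epsilon)$. By \eqref{e-mean} and Claim \ref{c-legal}, $E[V_0]=O(\epsilon)$. By \eqref{e-shift}, $V_0-X_0=O(1)$ on reserve days, which have probability $3q\le3\epsilon^2$. Thus $\|Y-(X-G)\|=O(\epsilon)$, and \eqref{e-G} gives $\|Y-\xi\|=O(\epsilon)$. This is at most $\delta$ if $\epsilon$ was chosen small enough.

It remains to check that the construction can be repeated. The market $Y$ is ergodic, because $Y_t$ is a fixed function of $X_t$ and finitely many earlier returns. It satisfies (a), because $Y-X$ is bounded and $\lambda(V_0)=\lambda(X_0)$ has no atoms. It satisfies (b), because $E[Y_0]=0$ while $E[Y_0\mid\lambda(V_{-1})\in B^+]=b^+>0$.

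Lastly, the past of $Y$ determines the past of $X$. Suppose $\lambda_s\in A\setminus B$. For every move that we made, whether day $s$ lay in its set is decided by $\lambda_s$ alone. So from the final value of day $s+1$ we can recover its value after each move, and its original value. These values tell us which moves shifted day $s+2$, and so on. Since $P(A\setminus B)>0$ and $X$ is ergodic, such days $s$ almost surely occur arbitrarily far in the past. Thus $(Y_s)_{s<t}$ and $(X_s)_{s<t}$ carry the same information. As $Y_t-X_t$ is a function of this information, $Y$ has the same innovation as $X$. This proves Proposition \ref{p-pass} and Theorem \ref{t-main}. \qed

\medskip

The proof suggests why better-informed traders can do worse. An optimal memory-$1$ trader would tell the bubble days from the reserve days and trade against both, disrupting the message and emptying the reserves. A one-bit trader cannot tell them apart, so she takes a small profit and passes the rest on.

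\section{Conclusion} \label{s-conclusion}

We have shown that the memory of individual traders does not determine how efficient a market becomes. Optimal short-memory trading leads to full efficiency in generic finite-valued markets, and stops at efficiency for its own memory in smooth markets dominated by noise. Yet in every market satisfying the hypotheses of Theorem \ref{t-main}, suitably chosen one-bit traders can remove all predictability. An explanation of the arms race in terms of bounded memory therefore needs an assumption about which bounded traders enter the market.

Several questions remain. Can the bits in Theorem \ref{t-main} be simple, such as thresholds, or be chosen by a natural random process? How many one-bit traders are needed to collect half of $\Gamma_M(X)$? Are large bubbles necessary along the way? We also do not know whether finite variance can replace the moment assumption, or whether an approximate version holds for trades of a fixed small size under the sign gain of the original model.

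\bigskip

\centerline{\Large \bf References} \vskip 20pt
\begin{description}
\item Aharonov, Y. and M. Vardi, 1980, ``Meaning of an Individual `Feynman Path'\,'', \textit{Physical Review D} 21, 2235--2240.

\item Aspnes, J., Fischer, D., Fischer, M., Kao, M. and A. Kumar, 2001, ``Towards Understanding the Predictability of Stock Markets from the Perspective of Computational Complexity'', \textit{ACM--SIAM Symposium on Discrete Algorithms}; arXiv:cs/0010021.

\item Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M. and S. Taherijam, 2026, ``Optimal Networks for Agentic Information Aggregation'', arXiv:2609.35537.

\item Bennett, C., 1973, ``Logical Reversibility of Computation'', \textit{IBM Journal of Research and Development} 17, 525--532.

\item Bonart, J., 2026, ``Diffusive Market Impact: A Consistent Microfoundation'', arXiv:2610.11691.

\item Buhrman, H., Cleve, R., Kouck\'y, M., Loff, B. and F. Speelman, 2014, ``Computing with a Full Memory: Catalytic Space'', \textit{ACM Symposium on Theory of Computing}, 857--866.

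\item Fama, E., 1970, ``Efficient Capital Markets: A Review of Theory and Empirical Work'', \textit{Journal of Finance} 25, 383--417.

\item Feigenbaum, J., Fortnow, L., Pennock, D. and R. Sami, 2005, ``Computation in a Distributed Information Market'', \textit{Theoretical Computer Science} 343, 114--132.

\item Geanakoplos, J. and H. Polemarchakis, 1982, ``We Can't Disagree Forever'', \textit{Journal of Economic Theory} 28, 192--200.

\item Gode, D. and S. Sunder, 1993, ``Allocative Efficiency of Markets with Zero-Intelligence Traders: Market as a Partial Substitute for Individual Rationality'', \textit{Journal of Political Economy} 101, 119--137.

\item Hasanhodzic, J., Lo, A. and E. Viola, 2011, ``A Computational View of Market Efficiency'', \textit{Quantitative Finance} 11, 1043--1050; arXiv:0908.4580.

\item Hayek, F., 1945, ``The Use of Knowledge in Society'', \textit{American Economic Review} 35, 519--530.

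\item H\'ebert-Johnson, \'U., Kim, M., Reingold, O. and G. Rothblum, 2018, ``Multicalibration: Calibration for the (Computationally-Identifiable) Masses'', \textit{International Conference on Machine Learning}, 1939--1948.

\item Kakutani, S., 1943, ``Induced Measure Preserving Transformations'', \textit{Proceedings of the Imperial Academy, Tokyo} 19, 635--641.

\item Kearns, M., Roth, A. and E. Ryu, 2025, ``Networked Information Aggregation via Machine Learning'', arXiv:2507.09683.

\item Kopeck\'a, E. and A. Paszkiewicz, 2017, ``Strange Products of Projections'', \textit{Israel Journal of Mathematics} 219, 271--286.

\item Lyapunov, A., 1940, ``Sur les fonctions-vecteurs compl\`etement additives'', \textit{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 4, 465--478.

\item Maymin, P., 2011, ``Markets Are Efficient If and Only If P = NP'', \textit{Algorithmic Finance} 1, 1--11.

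\item Noguer i Alonso, M., 2026, ``Financial Epiplexity: A Theory of Learnable Market Structure under Bounded Computation'', arXiv:2607.02695.

\item Ostrovsky, M., 2012, ``Information Aggregation in Dynamic Markets with Strategic Traders'', \textit{Econometrica} 80, 2595--2647.

\item Radner, R., 1979, ``Rational Expectations Equilibrium: Generic Existence and the Information Revealed by Prices'', \textit{Econometrica} 47, 655--678.

\item Samuelson, P., 1965, ``Proof that Properly Anticipated Prices Fluctuate Randomly'', \textit{Industrial Management Review} 6, 41--49.

\item Trevisan, L., Tulsiani, M. and S. Vadhan, 2009, ``Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution'', \textit{IEEE Conference on Computational Complexity}, 126--136.

\item Weinberger, E., 2026, ``Pragmatic Information, Computation, and the Efficient Market Hypothesis'', arXiv:2608.28803.
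\end{description}

\end{document}
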